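# Two Rows per Instance: Upper and Lower Bounds on Data Expansion in Ordinal-to-Binary Logistic Reductions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ordinal model with $K$ classes is often trained by giving a binary logistic solver $K-1$ copies of each of the $N$ instances. This expansion is the motivation for the divide-and-conquer method of Tang, Chaudhuri, Bagherjeiran and Zhou. We ask how much of it is needed, for deterministic reductions that treat instances separately, use nonnegative weights and add no parameters or offsets.

We prove that if such a reduction is finite and recovers the proportional odds parameters exactly in the population, then it is the usual expansion up to weights. A vanishing error changes the answer. Whenever every class occurs and the ordinal maximum likelihood estimate exists and is unique, one binary logistic regression on $2N+O(K\log N)$ rows attains the maximum ordinal log likelihood to within $O(N^{-2})$. The extra rows carry no features and come from Euler's product for $1/(1-t)$.

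Their number is optimal in the following sense. Consider reductions that keep the two rows adjacent to the label and add featureless contrasts of the thresholds. For fixed $K$, population error at most $\delta/4$ at all logit vectors with gaps at least $\delta$ takes exactly $(1+o(1))(K-2)\log_2(1/\delta)$ extra rows as $\delta\to0$. We also give upper and lower bounds when more rows per instance are allowed.

## KEYWORDS

Ordinal Ranking, Logistic Regression, Reductions, Lower Bounds

## 1 INTRODUCTION

Ratings, risk grades and stages of an advertising funnel are outcomes with a natural order. Reducing their prediction to binary classification lets a practitioner reuse a mature solver. The reduction of Li and Lin [3] creates one binary example, or *row*, for each instance and each of the $K-1$ thresholds between classes.

Tang et al. [10] take this expansion as unavoidable and distribute the resulting $(K-1)N$ rows over many machines. For hundreds or thousands of classes, they suggest adding more machines. Their benchmark is the logistic fit to the whole expanded dataset. That fit is in general different from the ordinal maximum likelihood estimate (MLE), because the rows from one instance are dependent.

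We study how small the binary problem can be made while the solver remains a black box. Our contributions, for the reductions defined in Section 3, are the following.

- We construct a reduction with at most two rows per instance and $O(K\log N)$ rows shared by the whole dataset. If every class occurs and the ordinal MLE exists and is unique, the solver returns ordered thresholds and a log likelihood within $O(N^{-2})$ of the maximum. In a fixed, correctly specified model with bounded nondegenerate features, $O_p(\log\log N)$ shared rows give an asymptotically efficient estimator.
- We show that the small error cannot be removed. A finite reduction that recovers the population parameters exactly must use all $K-1$ rows at almost every feature vector, whatever other rows it is offered.
- We bound the number of shared rows needed for uniform population accuracy, among reductions made of Li–Lin rows (including those adjacent to the label) and contrasts of thresholds. With only the adjacent rows and fixed $K$, the dependence on the smallest gap is sharp in its leading constant, and the dependence on the accuracy is sharp in order.

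## 2 RELATED WORK

Write $s(t)=\log(1+e^t)$ and $\sigma=s'$. Let $u_k$ be the logit at threshold $k$ for an instance with label $y$. Terms involving $u_0$ or $u_K$ are omitted from the losses below.

The all-threshold (**AT**) loss [8] is the Li–Lin reduction with absolute cost, as used in [10]:

$$\text{AT:}\quad \sum_{k<y}s(-u_k)+\sum_{k\ge y}s(u_k).$$

Its population minimizer is the true parameter of the proportional odds model. This result is due to Yamasaki; see [12, Theorem 2]. Our Theorem 5.3 is a converse.

The immediate-threshold (**IT**) loss [8] keeps two rows:

$$\text{IT:}\quad s(-u_{y-1})+s(u_y).$$

Data replication [1] can likewise be restricted to nearby thresholds. By Theorem 5.3, these truncations do not recover the proportional odds parameters. Pedregosa, Bach and Gramfort [6] characterize when AT and IT losses yield Bayes decisions, which is a different notion of consistency.

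The cumulative logit (**CL**) loss [4] is the ordinal negative log likelihood. For $1<y<K$ it is

$$\text{CL:}\quad s(-u_{y-1})+s(u_y)-\log\big(1-e^{-(u_{y-1}-u_y)}\big).$$

This factorization is classical. For three classes it appears in the tie model of Rao and Kupper [7]. The two endpoint vectors of each instance also enter the existence theory for the MLE [9]. Specialized ordinal software minimizes CL without expanding the data, but a binary logistic solver cannot accept its last term.

Our tools are classical too: Euler's product [2], Wiener's treatment of the Lambert kernel [11], and the Turán–Nazarov inequality [5]. We know of no earlier use of Euler's product to turn CL into a binary logistic problem, and of no earlier lower bounds of the kind proved here.

## 3 ORDINAL TO BINARY REDUCTIONS

Let $K\ge3$ and $m=K-1$. The parameter is $\theta=(\beta,b)\in\mathbb R^{D+m}$. For $x\in\mathbb R^D$, put $x^k=(x,e_k)$ and $u_k=\langle x^k,\theta\rangle=x^\top\beta+b_k$. The *gaps* are $\Delta_y=b_{y-1}-b_y=u_{y-1}-u_y$ for $1<y<K$. When they are positive, the proportional odds model is

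$$p_y(u)=\sigma(u_{y-1})-\sigma(u_y),\qquad \sigma(u_0):=1,\quad \sigma(u_K):=0.$$

A binary example $z$ with label 1 has the same logistic loss as $-z$ with label 0. We therefore absorb labels into signs. A *row* is a nonzero $z\in\mathbb R^{D+m}$ with a weight $w\ge0$, and its loss is $w\,s(\langle z,\theta\rangle)$. Rows of weight zero are absent, and equal rows are merged by adding their weights.

A *reduction* assigns a finite set of rows to each pair $(x,y)$. We write $L_y$ for their total loss, suppressing $x$. The solver minimizes the sum of these losses over the dataset, without constraints.

The *Li–Lin rows* are $\tau_{yk}x^k$, where $\tau_{yk}=1$ for $y\le k$ and $\tau_{yk}=-1$ for $y>k$. A row $(0,a)$ that does not depend on $x$ is *shared*. It is stored once, however many instances produce it.

## 4 A REDUCTION WITH TWO ROWS PER INSTANCE

Fix $J\ge1$, and let $N_y$ be the number of instances in class $y$. The **Euler reduction** of depth $J$ produces the following binary dataset.

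1. For each instance $(x,y)$ with $y>1$: the example $(x,e_{y-1})$, with label 1 and weight 1.
2. For each instance $(x,y)$ with $y<K$: the example $(x,e_y)$, with label 0 and weight 1.
3. For $1<y<K$ and $0\le j<J$: the example $(0,\,2^j(e_{y-1}-e_y))$, with label 1 and weight $N_y$.

There are $2N-N_1-N_K+(K-2)J$ rows, and they can be written in one pass.

To see why this works, put $\varphi(t)=-\log(1-e^{-t})$. The identity $\sigma(a)-\sigma(b)=\sigma(a)\sigma(-b)(1-e^{b-a})$ gives

$$-\log p_y(u)=s(-u_{y-1})+s(u_y)+\varphi(\Delta_y), \tag{1}$$

where the last term is absent for $y\in\{1,K\}$. Let $Q=2^J$. The Euler reduction replaces $\varphi$ by

$$\varphi_J(t)=\sum_{j<J}s(-2^jt)=\varphi(t)-\varphi(Qt). \tag{2}$$

The second equality holds for $t>0$, because $\prod_{j<J}(1+v^{2^j})=(1-v^Q)/(1-v)$. Each additional row thus roughly squares the error.

Put $\kappa(t)=-\varphi'(t)=1/(e^t-1)$ and $\kappa_J=-\varphi_J'$. The function $\kappa_J$ is positive and decreasing on all of $\mathbb R$. For $t>0$, equation (2) and the arithmetic-geometric mean inequality give

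$$0\le 1-\frac{\kappa_J(t)}{\kappa(t)}=\frac{Q}{\sum_{i=0}^{Q-1}e^{it}}\le e^{-(Q-1)t/2}. \tag{3}$$

## 5 THEORETICAL RESULTS

We first give the guarantee for the Euler reduction, and then the lower bounds. All proofs are in the Appendix. Let $F$ be the ordinal negative log likelihood of the dataset, and let $F_J$ be the binary objective of Section 4.

**Theorem 5.1.** *Suppose that every class occurs and that $F$ has a unique minimizer $\hat\theta$ among parameters with positive gaps. Let $\alpha=\min_{1<y<K}N_y/N$, and suppose $2^J\alpha\ge3$. Then $F_J$ has a unique minimizer $\hat\theta_J$ on $\mathbb R^{D+m}$, all its gaps are at least $\alpha$, and*

$$0\le F(\hat\theta_J)-F(\hat\theta)\le\frac{N}{\exp(2^J\alpha)-1}.$$

The theorem needs neither bounded features nor a correctly specified model. Since $\alpha\ge1/N$, the depth $J=\lceil\log_2(3N\log N)\rceil$ always gives an error of at most $N/(N^3-1)$.

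**Corollary 5.2.** *Fix $K$ and $D$. Let the instances be i.i.d. from the proportional odds model with parameter $\theta_0$, with bounded features of nonsingular covariance. Take $J=\lceil\log_2(3\alpha^{-1}\log N)\rceil$. Then $J=\log_2\log N+O_p(1)$ and $\hat\theta_J-\hat\theta=O_p(N^{-3/2})$. In particular,*

$$\sqrt N(\hat\theta_J-\theta_0)\xrightarrow{d}\mathcal N(0,I(\theta_0)^{-1}),$$

*where $I$ is the Fisher information of one ordinal instance.*

In these results the depth grows with $N$. One might hope for a single finite reduction that is small and has no bias. Call a reduction *exact* if $\theta_0$ is the unique minimizer of its expected loss under the model, for every $\theta_0$ with positive gaps and every feature distribution whose support is $D+1$ affinely independent points. The AT reduction is exact.

**Theorem 5.3.** *For every exact reduction there are functions $w_1,\dots,w_m\ge0$ such that the rows assigned to $(x,y)$ are precisely the Li–Lin rows $\tau_{yk}x^k$, with weights $w_k(x)$. Each $w_k$ is positive outside an affine hyperplane. Hence every instance whose feature vector avoids these $m$ hyperplanes receives all $K-1$ rows.*

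Thus the expansion in [10] is necessary if no error is tolerated, even when arbitrary rows are allowed.

We next quantify the cost of a given tolerance. A *threshold reduction* has losses

$$L_y(u)=\sum_{k=1}^m w_{yk}\,s(\tau_{yk}u_k)+\sum_{a\in\mathcal A}v_{ya}\,s(\langle a,u\rangle). \tag{4}$$

Here all weights are nonnegative, and $w_{yk}>0$ for $k\in\{y-1,y\}$. The set $\mathcal A$ is any finite set of nonzero vectors in $\mathbb R^m$ whose coordinates sum to zero. The second sum therefore consists of $S=|\mathcal A|$ shared rows. The first sum covers every Li–Lin cost matrix that is zero on the diagonal and charges for an error of one class. The *width* is $\max_y\#\{k:w_{yk}>0\}$. The reduction is *adjacent* if $w_{yk}=0$ for all $k\notin\{y-1,y\}$.

Let $0<\delta\le1$ and $0<\varepsilon\le\delta/4$. The reduction is *$(\delta,\varepsilon)$-accurate* if, for every $u^0\in\mathbb R^m$ with all gaps at least $\delta$,

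$$\Big\|\operatorname*{argmin}_{u}\sum_y p_y(u^0)L_y(u)-u^0\Big\|_\infty\le\varepsilon.$$

The adjacent rows make this objective coercive with positive definite Hessian. Its minimizer is therefore unique and continuous in $u^0$.

**Theorem 5.4.** *There are absolute constants $c,C>0$, and for each $\gamma\in(0,1)$ a constant $C_\gamma$, with the following properties.*

*(a) Every $(\delta,\varepsilon)$-accurate threshold reduction of width at most $r\le K-1$ has*

$$S\ge(K-1-r)\Big\{(1-\gamma)\log_2\frac1{r\delta}-C_\gamma\Big\}.$$

*(b) Every $(\delta,\varepsilon)$-accurate adjacent threshold reduction has*

$$S\ge(K-2)\max\Big\{(1-\gamma)\log_2\frac1\delta-C_\gamma,\ \ c\log\log\frac1\varepsilon-C\Big\}.$$

*(c) For each integer $1\le h\le K-1$ with $h\delta\le1$, there is a $(\delta,\varepsilon)$-accurate threshold reduction of width at most $2h$ with*

$$S=(K-1-h)\Big\lceil\log_2\frac1{h\delta}+\log_2\log\frac{2K}\varepsilon+3\Big\rceil.$$

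*For $h=1$ it is the Euler reduction, which is adjacent.*

For fixed $K$ and $\varepsilon=\delta/4$, the best adjacent reduction therefore has $(1+o(1))(K-2)\log_2(1/\delta)$ shared rows as $\delta\to0$. In this sense the base 2 in Euler's product cannot be improved. For fixed $K$ and $\delta$, the best adjacent reduction has $\Theta(\log\log(1/\varepsilon))$ shared rows.

Wider reductions save little. Suppose that $2\le r=o(K)$, that $r\delta\to0$, and that $\log\log(K/\varepsilon)=o(\log(1/(r\delta)))$. Then (a) and (c) show that the minimum number of shared rows at width at most $r$ is

$$(1+o(1))\,K\log_2\frac1{r\delta}.$$

## 6 SIZE OF THE TRAINING SETS

Table 1 gives row counts for the full sizes of two datasets described in [10], and for a hypothetical problem with many classes. These are calculations, and no experiments were run. In each case $2^J\ge64N$. Under the hypotheses of Theorem 5.1, the log likelihood error is then below $10^{-20}$ whatever the class frequencies.

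**Table 1: Number of rows given to the binary solver.**

| Dataset | $N$ | $K$ | $J$ | Expansion in [10] | Euler reduction, at most |
|---|---|---|---|---|---|
| Prudential | 59,381 | 8 | 22 | 415,667 | 118,894 |
| MovieLens | 20,000,263 | 10 | 31 | 180,002,367 | 40,000,774 |
| Hypothetical | 1,000,000 | 1,000 | 26 | 999,000,000 | 2,025,948 |

## 7 DISCUSSION

The factor $K-1$ in the size of the binary problem is the cost of exactness. With a negligible tolerance it falls to 2, apart from the shared rows, and the target becomes the ordinal MLE. Our results concern the binary problem itself. Any error from splitting that problem across machines is a separate matter.

The lower bounds do not cover randomized reductions, offsets or auxiliary parameters. Theorem 5.4 uses accuracy at arbitrarily large logits, and we do not claim it on a bounded range. The constant in front of $\log\log(1/\varepsilon)$ remains open. Finally, some shared rows have a large norm, and we have not studied how this affects the running time of particular solvers.

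## APPENDIX

### A Proofs of Theorem 5.1 and Corollary 5.2

**Proof of Theorem 5.1.** Suppose some $d\ne0$ has $\langle z,d\rangle\le0$ for every row $z$. Along $\hat\theta+td$ with $t\ge0$, no gap decreases and no term of (1) increases. This contradicts the uniqueness of $\hat\theta$. So every $d\ne0$ has a positive inner product with some row. Hence $F_J$ is coercive and strictly convex, and $\hat\theta_J$ exists and is unique.

Fix $1<y<K$. At $\hat\theta_J$, differentiate $F_J$ in the direction that raises $b_1,\dots,b_{y-1}$ at unit speed. An instance with label below $y$ contributes at most 1. An instance with label $y$ contributes at most $-\kappa_J(\Delta_y)$. The others contribute zero. The derivative vanishes, so $N_y\kappa_J(\Delta_y)\le\sum_{j<y}N_j$. Lowering $b_y,\dots,b_m$ instead gives $N_y\kappa_J(\Delta_y)\le\sum_{j>y}N_j$. Adding the two bounds,

$$\kappa_J(\Delta_y)\le\frac{N-N_y}{2N_y}\le\frac{1-\alpha}{2\alpha}\le\frac{\kappa(\alpha)}2<\kappa_J(\alpha).$$

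The third inequality uses $e^\alpha\le1/(1-\alpha)$. The fourth uses (3) and $(Q-1)\alpha\ge2$. Since $\kappa_J$ is decreasing, $\Delta_y>\alpha$.

By (1) and (2), $F_J\le F$ wherever the gaps are positive. Also $F\le F_J+N\varphi(Q\alpha)$ wherever they are at least $\alpha$. Therefore

$$F(\hat\theta_J)\le F_J(\hat\theta_J)+N\varphi(Q\alpha)\le F_J(\hat\theta)+N\varphi(Q\alpha)\le F(\hat\theta)+N\varphi(Q\alpha).$$

Finally, $\varphi=\log(1+\kappa)\le\kappa$. ∎

**Proof of Corollary 5.2.** The frequency $\alpha$ converges to a positive constant, which gives the order of $J$. By standard likelihood theory, $\hat\theta$ exists and is unique with probability tending to one, and it has the stated normal limit.

Let $z$ range over the rows that carry features. The matrix $N^{-1}\sum zz^\top$ has a positive definite limit, since the conditional class probabilities are bounded below and the feature covariance is nonsingular. The features are bounded and $\varphi$ is convex. Hence, with probability tending to one, $\nabla^2F\succeq c_0N\,\mathrm{Id}$ on a fixed ball about $\theta_0$, for some $c_0>0$. Convexity of $F$ and Theorem 5.1 now give $\|\hat\theta_J-\hat\theta\|^2\le2/\{c_0(N^3-1)\}$ with probability tending to one. ∎

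### B Proof of Theorem 5.3

**Lemma B.1.** *Let $f(t)=\sum_a w_a\,a\,\sigma(at)$ be a finite sum over nonzero real $a$, with real $w_a$. Its poles are simple and purely imaginary. The residue at $t_0$ is the sum of the $w_a$ for which $at_0\in i\pi(2\mathbb Z+1)$. If $f$ has no poles, then $w_a+w_{-a}=0$ for all $a$, and $f$ is constant.*

*Proof.* The poles of $\sigma$ are the odd multiples of $i\pi$, each with residue 1. If $a>0$ is the largest value with $w_a+w_{-a}\ne0$, then this sum is the residue of $f$ at $i\pi/a$. If there is no such $a$, then $f$ is constant because $\sigma(t)+\sigma(-t)=1$. ∎

Fix $x$ and extend it to $D+1$ affinely independent points. The expected gradient at the true parameter vanishes for all positive probabilities on these points. Letting the mass at $x$ tend to one gives

$$\sum_y p_y(u)\nabla L_y(\theta)=0 \tag{5}$$

for every $\theta$ with positive gaps. By analytic continuation, (5) is an identity of meromorphic functions on $\mathbb C^{D+m}$.

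**Step 1: every row is parallel to some $x^k$ or some $x^k-x^l$.** Let $z$ be a row that is parallel to no $x^k$. Let $g_y(\langle z,\theta\rangle)$ be the part of $L_y$ from rows parallel to $z$. Take a pole $t_0$ of some $g_y'$. Let $c_1,\dots,c_K\ge0$ be the residues of $g_1',\dots,g_K'$ there. They are not all zero.

Consider the complex hyperplane $\mathcal H=\{\langle z,\theta\rangle=t_0\}$. At a generic point of $\mathcal H$, the $p_y$ and the gradients of all other rows are holomorphic. Taking the residue of (5) gives

$$0=\sum_y c_yp_y(u)=c_1+\sum_k(c_{k+1}-c_k)\sigma(u_k)\quad\text{on }\mathcal H. \tag{6}$$

The set $T=\{k:c_{k+1}\ne c_k\}$ is nonempty, since otherwise (6) would make every $c_y$ zero. Let $k\in T$. The function $u_k$ is nonconstant on $\mathcal H$, so the pole of $\sigma(u_k)$ along $\mathcal H\cap\{u_k=i\pi\}$ must be cancelled. Some other $u_l$ with $l\in T$ is therefore constant on that set. Thus $z$ is a combination of $x^k$ and $x^l$, with both coefficients nonzero. The vectors $x^1,\dots,x^m$ are linearly independent, and the argument applies to each element of $T$. Hence $T=\{k,l\}$, and we order the pair so that $k<l$.

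On $\mathcal H$ we have $u_l=\mu u_k+\nu$ with $\mu$ real and nonzero. So (6) reads

$$c_1+A\sigma(t)+B\sigma(\mu t+\nu)=0,$$

where $A,B\ne0$ and $c_K=c_1+A+B$. If $\mu<0$, the limits $t\to\pm\infty$ give $A=B=-c_1$. Then $c_K=-c_1$, which forces $c_1=0$ and $A=0$, a contradiction. So $\mu>0$, and the same limits give $c_1=0$ and $B=-A$. The two sigmoids must have the same poles, so $\mu=1$.

We conclude that $z$ is parallel to $x^k-x^l$, and that $c_y=A\,1[k<y\le l]$. The pair $(k,l)$ is determined by $z$, so the residues have this form at every pole. By Lemma B.1, only the classes $k<y\le l$ have rows parallel to $z$, and their functions $g_y'$ differ by constants.

**Step 2: no row is parallel to $x^k-x^l$.** After absorbing affine terms into functions of one logit, Step 1 gives

$$L_y(u)=\sum_k f_{yk}(u_k)+\sum_{k<y\le l}g_{kl}(u_k-u_l).$$

Here $g_{kl}''>0$ if a row parallel to $x^k-x^l$ occurs, and $g_{kl}=0$ otherwise. Identity (5) says that $\sum_yp_y\,\partial_kL_y=0$ on $\mathbb R^m$. Differentiating in $u_l$, for $l\ne k$, gives

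$$\sigma'(u_l)\,\partial_k(L_{l+1}-L_l)+\sum_yp_y\,\partial_k\partial_lL_y=0. \tag{7}$$

For $k<l$, put $R=f_{l+1,k}'-f_{lk}'$. Then (7) becomes

$$\sigma'(u_l)\{R(u_k)-g_{kl}'(u_k-u_l)\}=\{\sigma(u_k)-\sigma(u_l)\}\,g_{kl}''(u_k-u_l).$$

Setting $u_l=u_k$ shows that $R\equiv g_{kl}'(0)$. For $u_k>u_l$, the left side is then nonpositive by convexity. The right side is positive unless $g_{kl}=0$. Hence $g_{kl}=0$.

**Step 3: the weights.** Now $L_y=\sum_kf_{yk}(u_k)$, where $f_{yk}$ is the loss of the rows parallel to $x^k$. By (7), $f_{l+1,k}'=f_{lk}'$ whenever $l\ne k$. Fix $k$. Then $f_{yk}'$ is one function $f^+$ for all $y\le k$, and one function $f^-$ for all $y>k$. Identity (5) reduces to

$$f^+(t)=-e^tf^-(t).$$

The poles are imaginary, so $|e^t|=1$ at each of them. The residues are nonnegative, so those of $f^+$ and $f^-$ agree. By Lemma B.1, $f^+-f^-$ is a constant $w_k(x)$. It follows that

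$$f^+(t)=w_k(x)\sigma(t),\qquad f^-(t)=-w_k(x)\sigma(-t).$$

Apply Lemma B.1 to the difference of the two sides of each identity. Since weights are nonnegative, the only rows parallel to $x^k$ are $\pm x^k$, and their total weight is $w_k(x)$. The limits $f^+(-\infty)=0$ and $f^-(+\infty)=0$ exclude the row $-\tau_{yk}x^k$.

Finally, suppose $w_k$ vanished at $D+1$ affinely independent points. The expected loss on those points would not depend on $b_k$, contradicting uniqueness. So the zeros of $w_k$ lie in an affine hyperplane. ∎

### C Proof of Theorem 5.4

We use three lemmas.

**Lemma C.1.** *Let $\Psi$ be continuous on the closed sup-norm ball of radius $\varepsilon$ about $u$, with $\|\Psi(v)-v\|_\infty\le\varepsilon$ there. Then $\Psi(v)=u$ for some $v$ in the ball.*

*Proof.* Apply Brouwer's fixed point theorem to $v\mapsto u+v-\Psi(v)$. ∎

The next lemma isolates the shared rows that must compensate for one missing Li–Lin row.

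**Lemma C.2.** *Let (4) be $(\delta,\varepsilon)$-accurate, and suppose $w_{l+1,k}=0$ for some $k<l\le m$. Let $\mathcal A_{kl}$ be the set of $a\in\mathcal A$ that are supported in $\{k,\dots,l\}$ and have $a_k\ne0$. Put*

$$H_y(u)=\frac1{w_{kk}}\sum_{a\in\mathcal A_{kl}}v_{ya}|a_k|\,\sigma\big(-\operatorname{sgn}(a_k)\langle a,u\rangle\big)\ge0.$$

*For every $u=(u_k,\dots,u_l)$ with gaps at least $2\delta$, there is $\tilde u$ with $\|\tilde u-u\|_\infty\le\varepsilon$ and*

$$\sum_{y=k+1}^l\big(e^{-\tilde u_y}-e^{-\tilde u_{y-1}}\big)H_y(u)=e^{-\tilde u_k}. \tag{8}$$

*Proof.* Apply Lemma C.1 to the map from true logits to fitted logits. For every $u\in\mathbb R^m$ with gaps at least $2\delta$, we obtain $\tilde u$ within $\varepsilon$ of $u$ such that

$$\sum_yp_y(\tilde u)\,\partial_kL_y(u)=0. \tag{9}$$

We take several limits of this statement. In each one, we pass to a subsequence along which the bounded vector $\tilde u-u$ converges. The derivatives $\partial_kL_y$ are bounded throughout.

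Choose $d$ with

$$d_1>\dots>d_{k-1}>0=d_k=\dots=d_l>d_{l+1}>\dots>d_m,$$

such that $\langle a,d\rangle\ne0$ for every $a\in\mathcal A$ not supported in $\{k,\dots,l\}$. A generic choice works. Extend $(u_k,\dots,u_l)$ to a vector with gaps at least $2\delta$, apply (9) at $u+Td$, and let $T\to\infty$. The classes outside $\{k,\dots,l+1\}$ disappear. The shared rows outside $\mathcal A_{kl}$ contribute constants. Hence

$$\sum_{y=k}^{l+1}\tilde p_y\big\{w_{yk}\tau_{yk}\sigma(\tau_{yk}u_k)+\psi_y(u)\big\}=0,\qquad \psi_y=c_y-w_{kk}H_y. \tag{10}$$

The constants $c_y$ do not depend on $u$. The probabilities are $\tilde p_k=\sigma(-\tilde u_k)$ and $\tilde p_{l+1}=\sigma(\tilde u_l)$, with $\tilde p_y=\sigma(\tilde u_{y-1})-\sigma(\tilde u_y)$ in between.

Each $\psi_y$ is unchanged when $u$ is replaced by $u+\eta\mathbf 1$. Letting $\eta\to-\infty$ in (10) gives $\psi_k(u)=0$. Letting $\eta\to+\infty$ gives $\psi_{l+1}(u)=0$. Since $w_{l+1,k}=0$, the term $y=l+1$ of (10) vanishes for every $\eta$. Now multiply (10) by $e^\eta$ and let $\eta\to+\infty$:

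$$w_{kk}e^{-\tilde u_k}+\sum_{y=k+1}^l\big(e^{-\tilde u_y}-e^{-\tilde u_{y-1}}\big)\psi_y(u)=0. \tag{11}$$

It remains to show that $c_{k+1}=\dots=c_l=0$. Let $u_k\to+\infty$ in (11), with the other coordinates fixed. Then $H_y\to0$, so

$$c_{k+1}e^{-\tilde u_{k+1}}+\sum_{y=k+2}^lc_y\big(e^{-\tilde u_y}-e^{-\tilde u_{y-1}}\big)=0.$$

Suppose $y^*$ is the largest of these indices with $c_{y^*}\ne0$. Take $u_j=-jT$, divide by $e^{y^*T}$, and let $T\to\infty$. Only the term $y^*$ survives, and its limit is nonzero. This is a contradiction, so (11) is (8). ∎

The third lemma says that, in an approximation of $1/t$, each row accounts for at most about one doubling of $t$.

**Lemma C.3.** *Let $0<t_0<t_1$, $W_j\ge0$ and $\lambda_j>0$. Suppose that*

$$\Big|t\sum_{j=1}^JW_j\sigma(-\lambda_jt)-1\Big|\le C_0\Big(\frac{t_0}t+\frac t{t_1}\Big)\qquad(t_0\le t\le t_1).$$

*Then for each $\gamma\in(0,1)$ we have $J\ge(1-\gamma)\log_2(t_1/t_0)-C'$, where $C'$ depends only on $\gamma$ and $C_0$.*

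*Proof.* Let $B(t)=t/(e^t-1)$, and let $\Lambda(\xi)=-\frac{d}{d\xi}B(e^\xi)$ be the Lambert kernel. It is positive and has integral 1. Moreover, $\Lambda(\log t)$ lies between two positive constant multiples of $t(1+t)e^{-t}$. For real $\omega\ne0$,

$$\int\Lambda(\xi)e^{i\omega\xi}\,d\xi=i\omega\,\Gamma(1+i\omega)\,\zeta(1+i\omega).$$

This is nonzero, because $\zeta$ has no zeros with real part 1. Wiener's theorem [11] states that the translates of an integrable function with nowhere vanishing Fourier transform span a dense subspace of $L^1(\mathbb R)$. It therefore applies to $\Lambda$.

Since $t\sigma(-t)=B(t)-B(2t)$, we have

$$t\sum_jW_j\sigma(-\lambda_jt)=(\Lambda*G)(\log t),\qquad G=\sum_j\frac{W_j}{\lambda_j}1_{I_j},$$

where $I_j=[-\log(2\lambda_j),-\log\lambda_j]$ has length $\log2$. Let $\Xi=[\xi_0,\xi_1]=[\log t_0,\log t_1]$. The hypothesis becomes

$$|(\Lambda*G)(\xi)-1|\le C_0\big(e^{\xi_0-\xi}+e^{\xi-\xi_1}\big)\qquad(\xi\in\Xi). \tag{12}$$

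For $\xi\in\Xi$, the two-sided estimate on $\Lambda$ gives

$$\Lambda(\xi-\nu)\le Ce^{\xi-\xi_1}\Lambda(\xi_1-\nu)\quad(\nu>\xi_1),\qquad \Lambda(\xi-\nu)\le Ce^{\xi_0-\xi}\Lambda(\xi_0-\nu)\quad(\nu<\xi_0).$$

Now $G\ge0$, and (12) bounds $\Lambda*G$ at both endpoints. Hence $G_0=G1_\Xi$ also satisfies (12), with a larger constant. Since $\Lambda$ is bounded below on $[-1,1]$, the integral of $G_0$ over any unit interval is bounded in terms of $C_0$.

Let $\chi$ be the uniform density on $[0,\gamma/3]$, and put $G_1=\chi*G_0$. Then $\|G_1\|_\infty\le M$ for some $M=M(\gamma,C_0)$. By Wiener's theorem, there is a finite real combination $\Lambda_1$ of translates of $\Lambda$ with

$$\|\Lambda_1-\chi\|_1\le\frac1{4(M+1)}.$$

Its coefficients sum to within $1/\{4(M+1)\}$ of 1. The combination depends only on $\gamma$ and $C_0$. By (12) for $G_0$, there is $T=T(\gamma,C_0)$ such that $\Lambda_1*G_1$ is within $1/4$ of that coefficient sum on $[\xi_0+T,\xi_1-T]$.

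On this interval we therefore have $|\chi*\chi*G_0-1|\le1/2$. In particular $\chi*\chi*G_0>0$ there, so the sets $I_j+[0,2\gamma/3]$ cover the interval. Each of them has length at most $(1+\gamma)\log2$. Thus

$$J(1+\gamma)\log2\ge\log(t_1/t_0)-2T.\qquad∎$$

**Proof of Theorem 5.4(a).** Let $q$ be the number of thresholds $k$ with $w_{Kk}=0$. Then $q\ge K-1-r$, and we may assume $q\ge1$. For each such $k$, let $l>k$ be the smallest index with $w_{l+1,k}=0$, and put $n_k=l-k$. The corresponding sets $\mathcal A_{kl}$ are disjoint, because $k$ is the first nonzero coordinate of each member.

Fix $k$, write $n=n_k$, and suppose $2\delta<1/n$. Apply Lemma C.2 with $u_j=-(j-k)t$, for $2\delta\le t\le1/n$. After dividing (8) by $e^{-\tilde u_k}$, the coefficient of $H_y$ is

$$e^{\tilde u_k-\tilde u_{y-1}}\big(e^{\tilde u_{y-1}-\tilde u_y}-1\big)=t\exp\{O(\delta/t+nt)\}.$$

The implied constant is absolute, since $0\le\tilde u_k-\tilde u_{y-1}\le nt$ and $|\tilde u_{y-1}-\tilde u_y-t|\le\delta/2$. The $H_y$ are nonnegative, so

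$$t\sum_{y=k+1}^lH_y(u)=1+O(\delta/t+nt).$$

The sum has the form $\sum_{a\in\mathcal A_{kl}}W_a\sigma(-\lambda_at)$, with $W_a\ge0$ and real $\lambda_a$. The terms with $\lambda_a\le0$ are nondecreasing in $t$. Their total is thus at most the value of the whole sum at $t=1/n$, which is $O(n)$. We absorb them into the error term. Lemma C.3 now gives

$$|\mathcal A_{kl}|\ge(1-\gamma)\log_2\frac1{n_k\delta}-C_\gamma. \tag{13}$$

If $2\delta\ge1/n$, then (13) holds trivially once $C_\gamma\ge1$.

The classes $k+1,\dots,l$ all use threshold $k$, so $\sum_kn_k\le Kr$. If $q\ge K/2$, the mean of the $n_k$ is at most $2r$. Otherwise $K<2(r+1)\le3r$, since the width is at least 2, and the mean is at most $3r$. Sum (13) over the $q$ thresholds, apply Jensen's inequality, and enlarge $C_\gamma$. This gives the bound with $q$ in place of $K-1-r$, which implies (a). ∎

**Proof of Theorem 5.4(b).** Here $q=K-2$ and every $n_k=1$, so (13) gives the first bound.

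For the second, fix $k\le K-2$ and let $J=|\mathcal A_{k,k+1}|$. As a function of $t=u_k-u_{k+1}$, the sum $H_{k+1}$ is

$$H(t)=\sum_{j=1}^JW_j\sigma(-\lambda_jt),\qquad W_j\ge0,\quad 0<\lambda_1\le\dots\le\lambda_J.$$

For $t\ge2$, equation (8) says that $H(t)=\kappa(\tilde t)$ for some $\tilde t$ with $|\tilde t-t|\le2\varepsilon\le1/2$. On $[3/2,\infty)$, both $\kappa$ and $|\kappa'|$ are below $1/2$. Hence $H(2)\le1/2$, and $|H-\kappa|\le\varepsilon$ on $[2,\infty)$.

Let $H^{(i)}$ be the sum of the first $i$ terms, and put $\lambda_{J+1}=\infty$. For $t\ge3$ we have $\sigma(-\lambda t)\le2e^{-\lambda}\sigma(-2\lambda)$. Therefore

$$|\kappa-H^{(i)}|\le\varepsilon+e^{-\lambda_{i+1}}\quad\text{on }[3,4],\qquad 0\le i\le J. \tag{14}$$

Define

$$P_i(t)=(1-e^{-t})\{\kappa(t)-H^{(i)}(t)\}\prod_{j\le i}(1+e^{-\lambda_jt}).$$

This is a combination of at most $2^{i+1}$ functions $e^{-\mu t}$, where each $\mu$ is a subset sum of $1,\lambda_1,\dots,\lambda_i$. It satisfies $P_i(0)=2^i$. By (14), $|P_i|\le2^i(\varepsilon+e^{-\lambda_{i+1}})$ on $[3,4]$.

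The Turán–Nazarov inequality [5] states that, for $P(t)=\sum_{j=1}^nc_je^{\mu_jt}$ and intervals $E\subset I$,

$$\sup_I|P|\le e^{|I|\max_j|\operatorname{Re}\mu_j|}\big(C|I|/|E|\big)^{n-1}\sup_E|P|,$$

where $C$ is absolute. Apply it with $I=[0,4]$ and $E=[3,4]$, and put $T_i=2^{i+1}+\lambda_1+\dots+\lambda_i$. For an absolute constant $A$,

$$\varepsilon+e^{-\lambda_{i+1}}\ge2e^{-AT_i}.$$

Let $i^*$ be the first index with $\varepsilon\ge e^{-AT_{i^*}}$. It exists because $\lambda_{J+1}=\infty$. For $i<i^*$ we have $\lambda_{i+1}\le AT_i$, and hence $T_{i+1}\le(A+2)T_i$. Since $T_0=2$,

$$\log(1/\varepsilon)\le AT_{i^*}\le2A(A+2)^J.$$

Thus $J\ge c\log\log(1/\varepsilon)-C$. Summing over $k$ completes the proof. ∎

**Proof of Theorem 5.4(c).** First let $h=1$. Use the Euler reduction with

$$J=\big\lceil\log_2\{8\delta^{-1}\log(2K/\varepsilon)\}\big\rceil.$$

Let $u^0$ have gaps at least $\delta$, and let $\|u-u^0\|_\infty\le\varepsilon$. The gaps of $u$ are at least $\delta/2$. By (3), $\kappa_J(\Delta_y)/\kappa(\Delta_y)\in[1-\rho,1]$, where $\rho=\varepsilon/(2K)$.

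For a positive probability vector $p'$, the point $u$ minimizes $\sum_yp_y'L_y$ exactly when

$$p_k'\{\sigma(u_k)+\kappa_J(\Delta_k)\}=p_{k+1}'\{\sigma(-u_k)+\kappa_J(\Delta_{k+1})\},\qquad1\le k\le m. \tag{15}$$

The terms involving $\Delta_1$ and $\Delta_K$ are omitted. These equations define a unique $p'=p'(u)$, continuous in $u$.

By (1) and the identity $\sum_yp_y\nabla\log p_y=0$, the vector $p(u)$ satisfies (15) with $\kappa$ in place of $\kappa_J$. So $\log\{p_y'/p_y(u)\}$ changes by at most $-\log(1-\rho)\le2\rho$ from one class to the next. Its range over all classes is at most $\varepsilon$. Hence the cumulative logits

$$\Psi_k(u)=\log\frac{\sum_{y>k}p_y'}{\sum_{y\le k}p_y'}$$

satisfy $\|\Psi(u)-u\|_\infty\le\varepsilon$. Lemma C.1 gives a point $u$ within $\varepsilon$ of $u^0$ with $p'(u)=p(u^0)$. This point is the fitted minimizer, so the reduction is $(\delta,\varepsilon)$-accurate.

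For general $h$, divide the thresholds into $h$ groups by their index modulo $h$. For each group, coarsen the label to the intervals between that group's thresholds. Apply the Euler reduction to the coarsened label, with $h\delta$ in place of $\delta$ in the choice of $J$, and add the $h$ losses.

The result has the form (4), contains the rows adjacent to the label, and has width at most $2h$. Its objective separates over the groups, and the gaps within each group are at least $h\delta$. The case $h=1$ therefore gives accuracy $\varepsilon$ in every group. There are $K-1-h$ pairs of consecutive thresholds within groups, and each pair contributes $J$ shared rows. ∎
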